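# SHARP SIMULTANEOUS INFERENCE ON TREATMENT EFFECT DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Whether a treatment is safe to adopt depends on how its effect is distributed across individuals. Even an experiment identifies this distribution only partially. Recent methods use machine-learned covariate adjustment to bound one value of its c.d.f. without a margin assumption. We treat the whole distribution at once and determine what this costs. First, we construct a confidence set that converges to the sharp identified set of distributions, which is in general much smaller than the region between the Makarov bounds. Its Wasserstein excess is of the order of the nuisance error plus $n^{-1/3}$. We prove that the exponent $1/3$ is optimal even when the nuisance fit is exactly right, although the rate without covariates is $n^{-1/2}$. Second, we construct a simultaneous band for the Makarov bounds. In a balanced experiment its leading sampling term is $\sqrt{\log n/(3n)}$, and this is optimal including the constant. In randomized experiments, both procedures have finite-sample coverage for arbitrary learners.

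## 1 INTRODUCTION

An analyst who reviews an A/B test rarely has a single question about individual effects. She may ask how many users lose, how many lose heavily, how much they lose on average, and how unequal the gains are. Often she chooses these questions after seeing the data. She therefore needs one confidence statement about the entire c.d.f. $\rho$ of the treatment effect.

The data restrict each value $\rho(\delta)$ to an interval whose endpoints are the Makarov bounds (Makarov, 1982; Fan & Park, 2010). Covariates shorten this interval, but they make its endpoints non-smooth functionals of two conditional distributions.

Our starting point is the paper *Assumption-lean inference on treatment effect distributions* (Anonymous; henceforth ALI). Its main result, Theorem 4.2 with Corollary 4.3, is an asymptotic confidence interval for $\rho(\delta)$ that requires $o_P(n^{-1/4})$ nuisance rates and no margin assumption. Three gaps remain.

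1. The guarantee is for fixed smoothing parameters, so the endpoints need not converge to the Makarov bounds.
2. Coverage simultaneously in $\delta$ rests on an assumed Donsker property.
3. The Makarov bounds are themselves not sharp for the distribution as a whole (Firpo & Ridder, 2019).

To see the third point, let both potential outcomes be uniform on $[0,1]$. The uniform law on $[0,1]$ then lies between the Makarov bounds. It has mean $1/2$, whereas every compatible effect distribution has mean zero.

Ji et al. (2026) and Fava (2026) close the first gap for one prespecified estimand. In this paper we close all three and give the optimal rates.

**Contributions.** (i) We construct a confidence set for $\rho$ that converges to the sharp identified set (Theorem 4.1). With an estimated propensity score, $o_P(n^{-1/6})$ nuisance rates suffice. (ii) We construct a finite-sample band for the unsmoothed Makarov bounds, for arbitrary real outcomes (Theorem 4.4). (iii) We prove lower bounds that match the first result in its exponent and the second in its leading sampling constant (Theorem 4.5). The main technical step is a transport problem in which cost changes of size $1/K$ move the optimal dual potentials by $K^{-o(1)}$, at each of $K$ separate locations.

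## 2 RELATED WORK

**Inference on a single bound.** Semenova (2024) studies envelope estimators under a margin assumption. Levis et al. (2025), Whitehouse et al. (2026) and ALI smooth the maximum. Lin et al. (2026) estimate conditional transport values under smoothness conditions. The closest work to ours is Ji et al. (2026). They observe that fitted Kantorovich potentials give a valid bound however poor the fit is, and we use their augmented score. Fava (2026) obtains finite-sample intervals with learned covariate adjustment, pointwise in $\delta$.

**Simultaneous inference.** Without covariates, root-$n$ bands follow from the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, as used by Ruiz & Padilla (2022), or from a directional delta method (Firpo et al., 2023). Du & Li (2026) study design-based inference on quantiles of individual effects, including covariate adjustment. Describing an identified set by its support function is standard (Beresteanu & Molinari, 2008). We know of no earlier optimal rate for the simultaneous problems in the last column of Table 1.

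Table 1: Optimal sampling excess over the sharp target.

| Target | Without covariates | With covariates |
|---|---|---|
| Bounds at one $\delta$ | $n^{-1/2}$ | $n^{-1/2}$ (Ji et al.; Fava) |
| Bounds at all $\delta$ | $n^{-1/2}$ | $\sqrt{\log n/n}$, with exact constant (*this paper*) |
| Identified set of distributions | $n^{-1/2}$ | $n^{-1/3+o(1)}$ (*this paper*) |

**Techniques.** We treat the nuisance fit as a black box of given accuracy, as in Balakrishnan et al. (2023). Estimating the error of a pilot fit on fresh data is a familiar way to build confidence sets (Robins & van der Vaart, 2006). Our band constant comes from the centering of the empirical process in Watson (1961). The lower bounds use the mixture method (Ingster & Suslina, 2003), in one case with a rank-one sign prior as in spiked matrix models (Perry et al., 2018). Our transport construction borrows from Behrend (1946) the idea of placing a strictly convex quadratic on digit expansions without carries.

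## 3 PROBLEM SETUP

### 3.1 SETTING

**Data.** We observe $n\ge2$ independent copies of $Z=(X,A,Y)\sim P$, with covariates $X$, a binary treatment $A$ and a real outcome $Y$. In statements involving the Wasserstein distance, the true and fitted outcome laws are supported in $[0,1]$. The band needs no such restriction.

**Assumption 3.1.** $Y=Y(A)$, $A\perp(Y(1),Y(0))\mid X$, and $0<\pi(X)<1$, where $\pi(x)=P(A=1\mid X=x)$.

**Notation.** Let $F_a(y|x)=P(Y\le y\mid X=x,A=a)$, $\pi_1=\pi$ and $\pi_0=1-\pi$. We are given conditional c.d.f.s $\hat F_a$ and a propensity fit $\hat\pi$ with values in $[\kappa,1-\kappa]$, where $\kappa>0$ is fixed. As in ALI, these come from independent data, on which we condition. Their errors are

$$e_1(x)=\sum_a\int|\hat F_a-F_a|(y|x)\,dy,\qquad e_\infty(x)=\sum_a\sup_y|\hat F_a-F_a|(y|x),$$

$$\epsilon_r=E\,e_r(X),\qquad \beta_r=\kappa^{-1}E\big[|\hat\pi-\pi|(X)\,e_r(X)\big],\qquad r\in\{1,\infty\}.$$

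Our procedures do not need to know these quantities. In a randomized experiment we take $\hat\pi=\pi$, so $\beta_r=0$.

**Target estimand.** The target is the function $\rho(\delta)=\Pr(Y(1)-Y(0)\le\delta)$. Its *identified set* $\mathcal I=\mathcal I(P)$ consists of the c.d.f.s of $Y(1)-Y(0)$ obtained by coupling $F_1(\cdot|x)$ and $F_0(\cdot|x)$, measurably in $x$. This set is convex. Each member is the true $\rho$ in some model that satisfies Assumption 3.1 and generates $P$.

**Partial identification bounds.** The Makarov bounds are $\rho^\pm(\delta)=E\rho^\pm(\delta|X)$, where

$$\rho^-(\delta|x)=\sup_{y\in\mathbb R}\{F_1(y|x)-F_0((y-\delta)-|x)\},\qquad \rho^+(\delta|x)=1+\inf_{y\in\mathbb R}\{F_1(y|x)-F_0(y-\delta|x)\}.$$

Every $G\in\mathcal I$ satisfies $\rho^-\le G\le\rho^+$. The left limit in $\rho^-$ is needed for sharpness when there are atoms (Zhang & Richardson, 2025).

**Excess.** Let $W_1(G,G')=\int|G-G'|$. We measure a set $\mathcal C$ of c.d.f.s, and a band $[c^-,c^+]$, by

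$$\mathrm{exc}_1=\sup_{G\in\mathcal C}\inf_{G'\in\mathcal I}W_1(G,G'),\qquad \mathrm{exc}_\infty=\sup_{\delta}\max\{\rho^-(\delta)-c^-(\delta),\ c^+(\delta)-\rho^+(\delta)\}.$$

In the example of Section 1, even the exact Makarov band has $\mathrm{exc}_1\ge1/2$.

### 3.2 BACKGROUND ON DUAL BOUNDS

A *dual pair* for a function $f$ is a pair $\phi=(\phi_1,\phi_0)$ such that $\phi_1(y_1|x)+\phi_0(y_0|x)\le f(y_1-y_0)$ everywhere. Let $\nu_a(x)$ and $\hat\nu_a(x)$ be the means of $\phi_a(\cdot|x)$ under $F_a(\cdot|x)$ and $\hat F_a(\cdot|x)$. Then $E[\nu_1+\nu_0]\le\int f\,dG$ for every $G\in\mathcal I$. The plug-in estimate of this bound and its correction term are

$$\mathrm{PI}(\phi)=\frac1n\sum_{i=1}^n(\hat\nu_1+\hat\nu_0)(X_i),\qquad T(\phi)=\frac1n\sum_{i=1}^n\frac{\hat\nu_{A_i}(X_i)-\phi_{A_i}(Y_i|X_i)}{\hat\pi_{A_i}(X_i)}.$$

The difference $\mathrm{PI}(\phi)-T(\phi)$ is the augmented estimator of Ji et al. (2026).

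## 4 INFERENCE ON THE WHOLE DISTRIBUTION

Section 4.1 treats the identified set and Section 4.2 the Makarov bounds. Section 4.3 gives the matching lower bounds.

### 4.1 A CONFIDENCE SET FOR THE TREATMENT EFFECT DISTRIBUTION

Let $\mathcal L$ be the set of 1-Lipschitz functions on $[-1,1]$ that vanish at zero. Put $k=\lceil n^{1/3}\rceil$. Let $\mathcal F\subset\mathcal L$ consist of the $4^k$ functions with slope $+1$ or $-1$ on each interval $[j/k,(j+1)/k]$.

For each $f\in\mathcal F$, a fixed measurable rule selects a dual pair $\phi^f$ that is 1-Lipschitz in $y$ and maximizes $\hat\nu_1(x)+\hat\nu_0(x)$ for every $x$. Define

$$\hat\theta(f)=\mathrm{PI}(\phi^f)-T(\phi^f),\qquad s_1=(1+\kappa^{-1})\sqrt{\frac{4k+2\log(2/\alpha)}{n}},$$

$$\mathcal C=\Big\{\text{c.d.f.s }G\text{ on }[-1,1]:\ \int f\,dG\ge\hat\theta(f)-2s_1\ \text{ for all }f\in\mathcal F\Big\}.$$

**Theorem 4.1** (Confidence set for the whole distribution)**.** *For every $P$ and every fit with $\beta_1\le n^{-1/3}$, with probability at least $1-\alpha e^{-k/2}$,*

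$$\mathcal I\subseteq\mathcal C\qquad\text{and}\qquad \mathrm{exc}_1\le2\epsilon_1+5s_1=2\epsilon_1+O(n^{-1/3}).$$

*Proof.* See Appendix A.1. □

The range of any functional over $\mathcal C$ is therefore a valid confidence region, even if the functional is chosen after seeing the data. For a $W_1$-Lipschitz functional, this range is within $O(\epsilon_1+n^{-1/3})$ of its sharp bounds. Examples are the mean loss, the variance and the Gini mean difference of the effect.

For a direct comparison with ALI, write $\|\hat F_a-F_a\|_2^2=E\int_0^1(\hat F_a-F_a)^2(y|X)\,dy$.

**Corollary 4.2.** *Suppose that $\|\hat\pi-\pi\|_2$ and $\|\hat F_a-F_a\|_2$ are $o_P(n^{-1/6})$. With probability tending to one, the intervals $[\inf_{G\in\mathcal C}G(\delta),\sup_{G\in\mathcal C}G(\delta)]$ contain $\rho(\delta)$ for all $\delta$. Their endpoints converge in probability to $\rho^\pm(\delta)$ at every continuity point of $\rho^\pm$, and $\mathrm{exc}_1\to0$ in probability.*

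*Proof.* See Appendix A.1. □

*Remark 4.3 (Computation).* One need not enumerate $\mathcal F$. Let the fitted laws be supported on the multiples of $1/k$; rounding them adds at most $1/k$ to $e_1$. Given a candidate $G$, maximize the plug-in lower bound for $f$ minus $\int f\,dG$, over those $f\in\mathcal L$ that are linear between grid points. This is a linear program in $f$ and the dual pairs, with $O(nk^2)$ constraints. Round the solution to $f_G\in\mathcal F$ and check only the inequality for $f_G$. The accepted set contains $\mathcal C$. Appendix A.1 shows that its excess is at most $4\epsilon_1+8s_1$ with probability at least $1-2\alpha e^{-k/2}$.

### 4.2 A SIMULTANEOUS BAND FOR THE MAKAROV BOUNDS

For the band, we shift the entire plug-in curve by its largest estimated error. Coverage then depends on only one of these estimates, so it requires no multiplicity adjustment.

**Algorithm 1:** Simultaneous Makarov band.

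1. Compute $\hat\rho^-(\delta)=n^{-1}\sum_i\hat\rho^-(\delta|X_i)$, where $\hat\rho^-(\delta|x)$ is the conditional bound under the fit.
2. With $k=\lceil\sqrt n\rceil$, set $\delta_j=\min\{\delta:\hat\rho^-(\delta)\ge j/k\}$ for $1\le j<k$.
3. Let $y_j(x)\in[-\infty,\infty]$ attain $\hat\rho^-(\delta_j|x)$. Compute $T_j=T(\phi)$ for $\phi_1=\mathbf 1\{y\le y_j(x)\}$ and $\phi_0=-\mathbf 1\{y<y_j(x)-\delta_j\}$.
4. With $s_\infty=\kappa^{-1}\sqrt{2\log(6/\alpha)/n}$, set
$$c^-(\delta)=\hat\rho^-(\delta)-\max(0,T_1,\dots,T_{k-1})-4s_\infty.$$
5. Repeat with the outcome $-Y$ to obtain a curve $\tilde c$, and set $c^+(\delta)=1-\tilde c((-\delta)-)$.

**Theorem 4.4** (Simultaneous band)**.** *For every $P$ and every fit with $\beta_\infty\le n^{-1/2}$,*

$$\Pr\big(c^-(\delta)\le\rho^-(\delta)\le\rho(\delta)\le\rho^+(\delta)\le c^+(\delta)\ \text{ for all }\delta\in\mathbb R\big)\ge1-\alpha.$$

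*Moreover, with $\hat v=n^{-1}\sum_i\hat\pi_{A_i}(X_i)^{-2}$,*

$$\mathrm{exc}_\infty\le(1+\kappa^{-1})\epsilon_\infty+\sqrt{\frac{\hat v\log n}{12\,n}}+O_P(n^{-1/2}),$$

*where the remainder is uniform over $P$ and the fit.*

*Proof.* See Appendix A.2. □

If $\hat\pi=\pi\equiv p$, then $\hat v\to1/\{p(1-p)\}$. For $p=1/2$ the middle term equals $\sqrt{\log n/(3n)}$.

### 4.3 OPTIMALITY

A sequence of random sets $\mathcal C_n$ is *locally valid at $P$* if

$$\liminf_{n\to\infty}\ \inf_Q\ \inf_{G\in\mathcal I(Q)}Q^n(G\in\mathcal C_n)\ge1-\alpha.$$

Here $Q$ ranges over the laws with $|dQ/dP-1|\le n^{-1/3}$ that have the same distribution of $(X,A)$ as $P$. We identify a band with the set of c.d.f.s inside it, and we assume that the excess is measurable.

This requirement is weak. The procedure need cover only the true distribution, and only at laws much closer to $P$ than the $n^{-1/4}$ tolerance of ALI. It may also depend on $P$ in any way, so it may be handed an exactly correct fit. Both of our procedures are locally valid in randomized experiments.

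**Theorem 4.5** (Lower bounds)**.** *Fix $p\in(0,1)$. All laws below have $\pi\equiv p$, a scalar covariate and outcomes in $[0,1]$. The laws $P$ do not depend on $n$.*

*(a) There is a law $P$ at which every locally valid sequence of sets satisfies*

$$\liminf_n P^n\Big(\mathrm{exc}_1\ge n^{-1/3}e^{-3\sqrt{\log n}}\Big)\ge1-\alpha.$$

*(b) For each $\zeta>0$ there is a law $P$ at which every locally valid sequence of bands satisfies*

$$\liminf_n P^n\Big(\mathrm{exc}_\infty\ge(1-\zeta)\sqrt{\frac{\log n}{12\,p(1-p)\,n}}\Big)\ge1-\alpha.$$

*(c) There is a law $P$ with the following property. Use its nuisance functions as the fit, and let $\varepsilon_n\in(0,1/2]$. For every procedure that is locally valid at $P$, there are laws $Q_n$ with $\epsilon_1=\epsilon_\infty=\varepsilon_n$ under which the excess is at least $\varepsilon_n/2$ with probability at least $1-\alpha-o(1)$. This holds for both notions of excess.*

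*Proof.* See Appendix A.4. □

Parts (a) and (b) show that no choice of smoothing, learner or bootstrap restores root-$n$ simultaneous inference at every $P$. Part (c) shows that the linear dependence on the nuisance error is needed.

Part (a) rests on the following lemma. Write $\mathrm{OT}_f(P_1,P_0)$ for the minimum of $Ef(Y_1-Y_0)$ over couplings of $P_1$ and $P_0$.

**Lemma 4.6** (Amplification)**.** *Let $m\ge2$ and $d\ge1$ be integers, and put*

$$\mathcal T=\{0,\dots,m-1\}^d,\qquad K=m^d,\qquad \mu=\frac1{8K+4},\qquad \lambda=\frac1{3300\,m\,6^d}.$$

*There exist functions $f_\sigma\in\mathcal L$ for $\sigma\in\{0,1\}^{\mathcal T}$, finitely supported laws $P_0$ and $P_1^\tau$ on $[0,1]$ for $\tau\in\mathcal T^2$, and points $y',y''$ with $P_0\{y'\}=1/4$ and $P_0\{y''\}=1/4+2\mu$, with the following property. If $P_0^J$ is obtained from $P_0$ by moving mass $J\in[0,\mu]$ from $y''$ to $y'$, then*

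$$\mathrm{OT}_{f_\sigma}(P_1^\tau,P_0^J)=\mathrm{OT}_{f_\sigma}(P_1^\tau,P_0)+\lambda J\max(\sigma_{\tau_1},\sigma_{\tau_2}).$$

*Proof.* See Appendix A.3. □

The function $f_\sigma$ stores $K$ bits in bumps of height at most $1/K$. The stratum $\tau$ reads two of them. Displaced mass travels along a chain that meets each of these two bumps $K$ times, so their small heights add up. A bypass caps the total cost and turns the sum of the two bits into their maximum. This nonlinearity lets us hide a rank-one signal in $K^2$ strata.

## 5 DISCUSSION

Covariates tighten the identified set, but they change the rate at which it can be certified. The cost is a factor $\sqrt{\log n}$ for a Makarov band and a factor $n^{1/6+o(1)}$ for the sharp set of distributions.

**Limitations and future work.** Theorems 4.1 and 4.5(a) differ by a factor of order $e^{3\sqrt{\log n}}$. They determine the exponent, but not the exact order, and the lower bound is not informative at practical sample sizes. The least favorable laws have irregular supports, so faster rates may hold for smooth conditional densities. For one prespecified $\delta$, existing pointwise intervals avoid the logarithm. We have not optimized the finite-sample constants, and we report no experiments.

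## A PROOFS

### A.1 PROOF OF THEOREM 4.1 AND ITS CONSEQUENCES

**Step 1: Duality.** For a continuous cost on compact spaces, the optimal transport value equals the maximum of the dual problem. The maximum is attained by a pair of conjugate functions, and optimal couplings can be chosen measurably in the marginals (Villani, 2009, Theorem 5.10 and Corollary 5.22).

For the cost $f(y_1-y_0)$ with $f\in\mathcal L$, conjugate functions are 1-Lipschitz. The 1-Lipschitz dual pairs with $\phi_0(0)=0$ form a compact set, so a measurable choice of $\phi^f$ exists by the measurable maximum theorem. Writing $\theta(f|x)=\mathrm{OT}_f(F_1(\cdot|x),F_0(\cdot|x))$, we also have

$$\theta(f):=\min_{G\in\mathcal I}\int f\,dG=E\,\theta(f|X).$$

Recall that $W_1(G,G')=\sup_{f\in\mathcal L}\int f\,d(G'-G)$. The set $\mathcal L$ is compact and convex, and $\mathcal I$ is convex. Sion's minimax theorem therefore gives

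$$\inf_{G'\in\mathcal I}W_1(G,G')=\sup_{f\in\mathcal L}\Big\{\theta(f)-\int f\,dG\Big\}.\tag{1}$$

**Step 2: Discretization.** Each $f\in\mathcal L$ is within $1/k$ of some $g\in\mathcal F$ in supremum norm (Kolmogorov & Tikhomirov, 1959). To see this, start at zero and move outwards. If $|f-g|\le1/k$ at one grid point, one of the two slopes preserves this at the next. Between grid points, $f-g$ is monotone. Restricting (1) to $\mathcal F$ therefore loses at most $2/k\le s_1$.

**Step 3: Bias.** For any 1-Lipschitz pair, $\sum_a|\hat\nu_a-\nu_a|\le e_1$. Apply this both to $\phi^f$ and to a pair that is optimal under the true laws. Since $\phi^f$ is optimal under the fit, its true means satisfy

$$\theta(f|x)-2e_1(x)\le\nu_1(x)+\nu_0(x)\le\theta(f|x).$$

Conditioning on $X$ gives

$$E\hat\theta(f)=E[\nu_1+\nu_0]+E\sum_a(\pi_a/\hat\pi_a-1)(\nu_a-\hat\nu_a).$$

The last term is at most $\beta_1\le s_1$ in absolute value.

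**Step 4: Concentration.** We have $|\hat\nu_1+\hat\nu_0|\le1$ and $|\phi_a^f-\hat\nu_a|\le1$. Thus $\hat\theta(f)$ averages i.i.d. terms bounded in absolute value by $1+\kappa^{-1}$. By Hoeffding's inequality, $\max_{\mathcal F}|\hat\theta-E\hat\theta|\le s_1$ except with probability $\alpha\,4^ke^{-2k}\le\alpha e^{-k/2}$. On this event,

$$\theta(f)-2\epsilon_1-2s_1\le\hat\theta(f)\le\theta(f)+2s_1\qquad\text{for all }f\in\mathcal F.$$

The right inequality gives $\mathcal I\subseteq\mathcal C$. The left one shows that any $G$ satisfying the constraint for $f$ has

$$\theta(f)-\int f\,dG\le2\epsilon_1+4s_1.\tag{2}$$

Combining (1), (2) and Step 2 proves the theorem. □

*Proof of Corollary 4.2.* By the Cauchy–Schwarz inequality, $\beta_1=o_P(n^{-1/3})$ and $\epsilon_1=o_P(1)$. Theorem 4.1 gives the coverage and $\mathrm{exc}_1\to0$.

If $W_1(G,G')\le h^2$, monotonicity gives $G'(\delta-h)-h\le G(\delta)\le G'(\delta+h)+h$. So for each $h>0$, with probability tending to one, the interval lies inside $[\rho^-(\delta-h)-h,\ \rho^+(\delta+h)+h]$. It also contains $G(\delta)$ for every $G\in\mathcal I$. At continuity points these values come arbitrarily close to $\rho^\pm(\delta)$, by Lemma A.1(ii) and (iii) below. □

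*Proof of Remark 4.3.* By duality, the fitted and true conditional transport values differ by at most $e_1(x)$. A second use of Hoeffding's inequality gives $\max_{\mathcal F}|\mathrm{PI}(\phi^f)-\theta(f)|\le\epsilon_1+s_1$, except with probability $\alpha e^{-k/2}$. Hence $f_G$ maximizes $\theta(f)-\int f\,dG$ over $\mathcal F$ up to $2\epsilon_1+2s_1+2/k$. Now apply (2) to $f_G$, followed by Step 2 and (1). □

### A.2 PROOF OF THEOREM 4.4

We first record known facts about Makarov bounds (see Zhang & Richardson, 2025), with short proofs.

**Lemma A.1.**

*(i) The function $\rho^-(\cdot|x)$ is a c.d.f., and the supremum defining it is attained in $[-\infty,\infty]$.*

*(ii) $\inf_{G\in\mathcal I}G(\delta)=\rho^-(\delta)$.*

*(iii) If $\tilde\rho^-$ is the lower bound for the outcome $-Y$, then $\rho^+(\delta)=1-\tilde\rho^-((-\delta)-)$.*

*Proof.* We suppress $x$. The inequality $\mathbf 1\{y_1\le y\}-\mathbf 1\{y_0<y-\delta\}\le\mathbf 1\{y_1-y_0\le\delta\}$ shows that $\rho^-$ is a lower bound under every coupling.

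(i) The function $F_1(y)-F_0((y-\delta)-)$ is upper semicontinuous on $[-\infty,\infty]\times\mathbb R$ and nondecreasing in $\delta$. Its supremum over $y$ is therefore attained, nondecreasing and right-continuous. The supremum tends to $0$ as $\delta\to-\infty$ because it is a lower bound. Taking $y=\delta/2$ shows that it tends to $1$ as $\delta\to\infty$.

(ii) Fix $\eta>0$ and let $h=\min\{1,\rho^-(\delta|x)+\eta\}$. With $U$ uniform, set $Y(1)=F_1^{-1}(U)$ and $Y(0)=F_0^{-1}((U-h)\bmod1)$. Suppose that $U>h$ and $Y(1)-Y(0)\le\delta$. Then $y=Y(1)$ gives $F_1(y)-F_0((y-\delta)-)\ge U-(U-h)=h$, a contradiction. So the conditional probability of $Y(1)-Y(0)\le\delta$ is at most $h$.

(iii) We have $\tilde\rho^-(t|x)=\sup_y\{F_0(y)-F_1((y-t)-)\}$. Let $t\uparrow-\delta$ and use monotone convergence. □

By (iii), it suffices to treat the lower curve, with error probability $\alpha/2$. Write $s=s_\infty$, and note that $s\ge3.7/\sqrt n$ because $\kappa\le1/2$. Let $\bar\rho(\delta)$, $\bar\epsilon$ and $\bar\beta$ be the versions of $\rho^-(\delta)$, $\epsilon_\infty$ and $\beta_\infty$ that average over $X_1,\dots,X_n$.

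**Step 1: Sampling of covariates.** Draw $D_i$ from the c.d.f. $\rho^-(\cdot|X_i)$. The $D_i$ are i.i.d. with c.d.f. $\rho^-$, and their empirical c.d.f. has conditional mean $\bar\rho$ given the covariates. The DKW inequality bounds the probability of a uniform deviation above $t$ by $2e^{-2nt^2}$ (Massart, 1990). Integrating and applying Jensen's inequality gives $E\|\bar\rho-\rho^-\|_\infty\le1.26/\sqrt n$.

The bounded differences inequality then gives $\|\bar\rho-\rho^-\|_\infty\le s$, except with probability $\alpha/6$. By Hoeffding's inequality, $\bar\beta\le\beta_\infty+s$, except with probability $\alpha/6$.

**Step 2: Coverage.** Condition on the covariates. This fixes the grid and the dual pairs. For the $j$th pair, $\hat\nu_1+\hat\nu_0=\hat\rho^-(\delta_j|\cdot)$ and $\nu_1+\nu_0\le\rho^-(\delta_j|\cdot)$. Hence

$$E[T_j\mid X_1,\dots,X_n]\ge\hat\rho^-(\delta_j)-\bar\rho(\delta_j)-\bar\beta.$$

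Let $j^*$ maximize the right side. This index is fixed under the conditioning, and the summands of $T_{j^*}$ lie in $[-1/\kappa,1/\kappa]$. By Hoeffding's inequality, except with probability $\alpha/6$,

$$\max_j\{\hat\rho^-(\delta_j)-\bar\rho(\delta_j)\}\le T_{j^*}+\bar\beta+s.$$

If $\delta<\delta_1$, then $\hat\rho^-(\delta)<1/k$. Otherwise, let $j$ be the largest index with $\delta_j\le\delta$. Then $\hat\rho^-(\delta)\le\hat\rho^-(\delta_j)+1/k$ and $\bar\rho(\delta)\ge\bar\rho(\delta_j)$. On the three events above, for every $\delta$,

$$\hat\rho^-(\delta)-\rho^-(\delta)\le\max(0,\max_jT_j)+1/k+\beta_\infty+3s.$$

Since $1/k+\beta_\infty\le2/\sqrt n\le s$, this proves $c^-\le\rho^-$.

**Step 3: Excess.** Represent $Y_i=F_{A_i}^{-1}(U_i|X_i)$, where the $U_i$ are i.i.d. uniform and independent of the covariates and treatments. Put $w_i=(2A_i-1)/\hat\pi_{A_i}(X_i)$. Replacing $\hat\nu$ by $\nu$ in $T_j$ gives, almost surely,

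$$T_j\le\frac{\bar\epsilon}{\kappa}-\frac1n\sum_iw_i\big(\mathbf 1\{U_i\le p_{ij}\}-p_{ij}\big),$$

where $p_{ij}\in[0,1]$ depends only on the covariates and treatments. Now decompose, almost surely,

$$\mathbf 1\{U_i\le p_{ij}\}-p_{ij}=(\tfrac12-U_i)+V_{ij},\qquad V_{ij}=\big((U_i-p_{ij})\bmod1\big)-\tfrac12.$$

The first term does not depend on $j$ and contributes $O_P(n^{-1/2})$. For any value of $p_{ij}$, the variable $V_{ij}$ is uniform on $[-\frac12,\frac12]$. Its moment generating function is $\sinh(t/2)/(t/2)\le e^{t^2/24}$.

Given the covariates and treatments, $n^{-1}\sum_iw_iV_{ij}$ is thus sub-Gaussian with variance proxy $\hat v/(12n)$. A union bound over the $k-1\le\sqrt n$ indices gives

$$\max(0,\max_jT_j)\le\frac{\bar\epsilon}{\kappa}+\sqrt{\frac{\hat v\log n}{12n}}+O_P(n^{-1/2}).$$

Finally, $\|\rho^--\hat\rho^-\|_\infty\le\|\rho^--\bar\rho\|_\infty+\bar\epsilon$ and $\bar\epsilon=\epsilon_\infty+O_P(n^{-1/2})$. All remainder bounds depend only on $\kappa$ and $\alpha$. □

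### A.3 PROOF OF LEMMA 4.6

We work on a long interval and rescale at the end.

**Step 1: Digits.** Put $\Lambda=30m(6m)^d$, so that $\Lambda\ge180mK$. For $v,v'\in\mathbb Z^d$, with coordinates indexed by $0\le j<d$, define

$$\iota(v)=30m\sum_j(6m)^jv_j,\qquad\langle v,v'\rangle=\sum_jm^jv_jv'_j,\qquad\|v\|=\sum_jm^j|v_j|.$$

If $v\ne0$ and $\max_j|v_j|<3m$, then

$$10m\|v\|\le|\iota(v)|\le\Lambda/2,\qquad\langle v,v\rangle\ge\|v\|\ge1.\tag{3}$$

The second statement holds because the coordinates are integers. For the first, note that $\sum_{i<j}(6m)^i|v_i|\le(6m)^j/2$ for every $j\le d$. Taking $j=d$ gives the upper bound. Taking $j$ to be the highest nonzero coordinate shows that $|\sum_i(6m)^iv_i|\ge\frac13\sum_i(6m)^i|v_i|$, which gives the lower bound.

**Step 2: The cost.** Let $\mathcal V=\{-(m-1),\dots,2(m-1)\}^d$, and set $\sigma_v=0$ for $v\in\mathcal V\setminus\mathcal T$. Prescribe the following values at points that we call *anchors*:

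$$c(0)=0,\qquad c(-62\Lambda)=0,\qquad c(-50\Lambda)=K,$$

$$c(50\Lambda+\iota(v))=2\langle v,v\rangle,\qquad c(50\Lambda+\iota(v)+1)=2\langle v,v\rangle+\sigma_v\qquad(v\in\mathcal V).$$

These values lie in $[0,8mK]$. They are 1-Lipschitz, for three reasons.

- Anchors with $v\ne v'$ differ in value by at most $8(m-1)\|v-v'\|+1$. By (3), they are at least $10m\|v-v'\|-1$ apart.
- The two anchors with the same $v$ are at distance $1$ and differ in value by at most $1$.
- All other pairs of anchors are at least $12\Lambda$ apart.

Extend $c$ by $c(\delta)=\min_e\{c(e)+|\delta-e|\}$, with the minimum taken over anchors. The extension is 1-Lipschitz and keeps the prescribed values. It is at least the distance to the nearest anchor, and it equals $|\delta|$ for $|\delta|\le12\Lambda$.

**Step 3: The marginals.** For $i\in\{1,2\}$, *block $i$* consists of the $K$ pairs of points

$$4i\Lambda+\iota(w)-1,\qquad4i\Lambda+\iota(w)\qquad(w\in\mathcal T).$$

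Add the points $0$ and $12\Lambda$. List all these *control points* as $0=y_0<\dots<y_M=12\Lambda$, where $M=4K+1$. A point of a block is at least $3\Lambda$ from every control point outside that block.

Call step $j$, from $y_{j-1}$ to $y_j$, *short* if it joins the two points of a pair, and *long* otherwise. Within a block, pair $w$ has rank $\sum_jm^jw_j$. Hence a point of pair $w$ and a point of pair $w'\ne w$ in the same block are separated by at most

$$\|w-w'\|+1\le2\|w-w'\|\tag{4}$$

short steps.

Set $u^0=4\langle\tau_i,w\rangle$ on both points of pair $w$ in block $i$, and $u^0(y_0)=u^0(y_M)=0$. For $(\varsigma_1,\varsigma_2)\in\{(0,0),(1,0),(0,1)\}$, define

$$u(y_j)=u^0(y_j)+\sum_{i=1}^2\varsigma_i\cdot\#\{\text{short steps }j'\le j\text{ in block }i\}.$$

Then $0\le u\le5mK$, and $u$ is 1-Lipschitz on the control points. Indeed, within a pair it changes by at most $1$. Between two pairs of one block it changes by at most $(4m+2)\|w-w'\|$, which is less than their distance by (3). All other distances are at least $3\Lambda$. In particular, $u^0$ is 1-Lipschitz.

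Define the *treated points* $z_{M+1}=-50\Lambda$ and, for $1\le j\le M$,

$$z_j=\begin{cases}y_j+50\Lambda+\iota(\tau_i),&\text{step }j\text{ short, in block }i,\\[2pt]\frac12\{y_{j-1}+y_j+u^0(y_j)-u^0(y_{j-1})\},&\text{step }j\text{ long}.\end{cases}$$

For a long step, $z_j\in[y_{j-1},y_j]$. By construction,

$$c(z_j-y_{j-1})-c(z_j-y_j)=\begin{cases}\sigma_{\tau_i},&\text{step }j\text{ short, in block }i,\\u^0(y_j)-u^0(y_{j-1}),&\text{step }j\text{ long}.\end{cases}\tag{5}$$

Let the coupling $\Gamma$ put mass $\mu$ on each $(z_j,y_j)$ for $1\le j\le M$, mass $\mu$ on $(z_{M+1},y_M)$, and mass $1/4$ on each of $(y_0,y_0)$ and $(y_M,y_M)$. Let $P_1^\tau$ and $P_0$ be its marginals, and take $y'=y_0$ and $y''=y_M$. Neither marginal depends on $\sigma$, and $P_0$ does not depend on $\tau$.

**Step 4: A dual certificate.** Choose $\varsigma$ with $\varsigma_i\le\sigma_{\tau_i}$ and $\varsigma_1+\varsigma_2=\max(\sigma_{\tau_1},\sigma_{\tau_2})$. We claim that for every $(z,y^*)$ in the support of $\Gamma$, the function

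$$h(y)=u(y)+c(z-y)$$

is minimized over the control points at $y^*$. There are four cases.

*The pairs $(y_0,y_0)$ and $(y_M,y_M)$.* Here $h(y)=u(y)+|y^*-y|$, and $u$ is 1-Lipschitz.

*A long step $j$.* Here $h(y)=u(y)+|z_j-y|$. Since $u$ is 1-Lipschitz, the minimum is attained at $y_{j-1}$ or $y_j$. These two values agree by (5), because $u-u^0$ does not change over a long step.

*A short step $j$, at pair $w$ of block $i$.* First, $h(y_{j-1})-h(y_j)=\sigma_{\tau_i}-\varsigma_i\ge0$.

Next, let $y$ belong to pair $w'\ne w$ of the same block, and put $v=w-w'$. Then $z_j-y$ is one of the two anchors indexed by $\tau_i+v\in\mathcal V$. Therefore

$$u^0(y)+c(z_j-y)\ge4\langle\tau_i,w'\rangle+2\langle\tau_i+v,\tau_i+v\rangle=u^0(y_j)+c(z_j-y_j)+2\langle v,v\rangle.$$

By (3) and (4), the values of $u-u^0$ at $y$ and $y_j$ differ by at most $2\|v\|\le2\langle v,v\rangle$. So $h(y)\ge h(y_j)$.

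Finally, if $y$ is outside the block, then $3\Lambda\le|y-y_j|\le12\Lambda$. So $z_j-y$ is at least $\Lambda$ from every anchor, and $h(y)\ge\Lambda>13mK\ge h(y_j)$.

*The bypass $(z_{M+1},y_M)$.* We have $h(y_M)=K(\varsigma_1+\varsigma_2)\le K=h(y_0)$. For $y$ in a block, $z_{M+1}-y$ is at least $3\Lambda$ from every anchor, so $h(y)\ge3\Lambda>K$.

This proves the claim. Put $\phi(z)=\min_y\{u(y)+c(z-y)\}$. Then $\phi(z)-u(y)\le c(z-y)$, with equality on the support of $\Gamma$. Every coupling of $P_1^\tau$ and $P_0^J$ therefore costs at least

$$\int\phi\,dP_1^\tau-\int u\,dP_0^J=\int c\,d\Gamma+J\{u(y_M)-u(y_0)\}=\int c\,d\Gamma+JK\max(\sigma_{\tau_1},\sigma_{\tau_2}).\tag{6}$$

**Step 5: A matching coupling.** Suppose that $\sigma_{\tau_1}=\sigma_{\tau_2}=0$. For each $1\le j\le M$, move mass $J$ from $(z_j,y_j)$ to $(z_j,y_{j-1})$. The control marginal becomes $P_0^J$. By (5), the added cost telescopes to $J\{u^0(y_M)-u^0(y_0)\}=0$.

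Otherwise, move mass $J$ from $(z_{M+1},y_M)$ to $(z_{M+1},y_0)$. This also produces $P_0^J$, and it adds $JK$ to the cost. In both cases (6) is attained.

All points lie in $[-50\Lambda,60\Lambda]$. Map this interval affinely onto $[0,1]$ and set $f_\sigma(\delta)=c(110\Lambda\delta)/(110\Lambda)$. Since $K/(110\Lambda)=\lambda$, the lemma follows. □

### A.4 PROOF OF THEOREM 4.5

**Part (a).**

*The law $P$.* Draw $d\ge1$ with probability $2^{-d}$ and apply Lemma 4.6 with $m=2^d$, so that $K=2^{d^2}$. Draw $\tau$ uniformly from $\mathcal T^2$, and let $X$ be an integer code for $(d,\tau)$. The conditional outcome laws are $P_1^\tau$ and $P_0^{\mu/2}$.

*The alternatives.* Given a large $n$, let $d$ be the largest integer with $K^3\le n$, and put

$$\gamma=\frac1{24d}\sqrt{K/n}\le\frac1{24K}\le\frac\mu2.$$

For $\sigma\in\{0,1\}^{\mathcal T}$, write $\xi=2\sigma-1$. Obtain $Q_\sigma$ from $P$ by using $J=\mu/2+\gamma\xi_{\tau_1}\xi_{\tau_2}$ in the strata with this value of $d$. Both affected atoms have conditional mass at least $1/4$ under $P$. Hence $|dQ_\sigma/dP-1|\le4\gamma\le n^{-1/3}$.

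*Separation.* Let $\bar\xi$ be the mean of the coordinates of $\xi$. We have

$$\max(\sigma_{\tau_1},\sigma_{\tau_2})=(3+\xi_{\tau_1}+\xi_{\tau_2}-\xi_{\tau_1}\xi_{\tau_2})/4.$$

The other strata are unchanged, so Lemma 4.6 gives

$$\theta_{Q_\sigma}(f_\sigma)-\theta_P(f_\sigma)=2^{-d}\lambda\gamma\,(3\bar\xi^2+2\bar\xi-1)/4.$$

If $|\bar\xi|\le1/6$, this is at most $-r_n$, where $r_n=2^{-d}\lambda\gamma/8$. By (1), some $G_\sigma\in\mathcal I(Q_\sigma)$ then has distance at least $r_n$ from $\mathcal I(P)$.

Let $B_n$ be the event that the excess of $\mathcal C_n$ over $\mathcal I(P)$ is at least $r_n$. Local validity gives $Q_\sigma^n(B_n)\ge1-\alpha-o(1)$, uniformly over such $\sigma$. They form a fraction $1-o(1)$ of all $\sigma$. The uniform mixture $\bar Q$ of the laws $Q_\sigma^n$ thus satisfies $\bar Q(B_n)\ge1-\alpha-o(1)$.

*Indistinguishability.* For two sign vectors, put $R=K^{-1}\sum_t\xi_t\xi'_t$. The control law under $P$ does not depend on $\tau$. So for a constant $0\le b\le8$,

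$$E_P\Big[\frac{dQ_\sigma}{dP}\frac{dQ_{\sigma'}}{dP}\Big]=1+b\gamma^2R^2.$$

For independent uniform $\sigma$ and $\sigma'$, the variable $R$ is a mean of $K$ independent signs. With $N$ standard normal and $0\le a<1/2$,

$$Ee^{aKR^2}=Ee^{\sqrt{2aK}\,NR}\le Ee^{aN^2}=(1-2a)^{-1/2}.$$

Therefore

$$1+\chi^2(\bar Q,P^n)\le Ee^{8n\gamma^2R^2}\le\Big(1-\frac1{36d^2}\Big)^{-1/2}\to1.$$

It follows that $P^n(B_n)\ge1-\alpha-o(1)$.

*The rate.* Maximality of $d$ gives $K>n^{1/3}2^{-2d-1}$. Hence $r_n\ge c_0\,n^{-1/3}48^{-d}/d$ for an absolute constant $c_0>0$. Also $d\le\sqrt{\log n/(3\log2)}$ and $\log48/\sqrt{3\log2}<2.7$. So $r_n\ge n^{-1/3}e^{-3\sqrt{\log n}}$ for large $n$.

**Part (b).**

*The law $P$.* Fix a large integer $L$ and a small $\eta\in(0,1)$. Let $X$ be uniform on $[0,1]$, with base-$L$ digits $x_1,x_2,\dots$. Put

$$a_j=1-\frac1{\log(j+2)},\qquad\delta_j=\frac j{2j+2}\qquad(j\ge1).$$

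Draw $\ell$ uniformly from $\{0,\dots,L-1\}$, independently of $(X,A)$. A control outcome is $Y=\ell$. A treated outcome is $Y=\ell+D$, where $D\in\{\delta_1,\delta_2,\dots\}$ and

$$P(D\le\delta_j\mid X,\ell)=H_{j\ell}:=\begin{cases}a_{j+1},&\ell=x_j,\\a_j,&\ell\ne x_j.\end{cases}$$

This defines a distribution, because $H_{j\ell}$ is nondecreasing in $j$ and tends to one. Note that $\ell=\lfloor Y\rfloor$ is observed. Dividing the outcomes by $L$ places them in $[0,1]$ and does not affect $\mathrm{exc}_\infty$.

*The alternatives.* For integers $i$, let $g(i)=\{(i\bmod L)-(L-1)/2\}/L$. Over one period, $g$ has mean zero and mean square $\omega=(1-L^{-2})/12$. Put $v=1/\{p(1-p)\}$ and

$$S_j=-\Big(\frac Ap-\frac{1-A}{1-p}\Big)g(\ell-x_j),\qquad\gamma=\sqrt{\frac{(1-\eta)\log n}{nv\omega}},\qquad K=\Big\lfloor\frac{\sqrt n}{\log^3n}\Big\rfloor.$$

Then $E[S_j\mid X,A]=0$ and $ES_j^2=v\omega$. For large $n$, the laws $dQ_j=(1+\gamma S_j)\,dP$ with $j\le K$ are among those in the definition of local validity.

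*Separation.* Under both $P$ and $Q_j$, the supremum defining $\rho^-(\delta_j|x)$ is a maximum over the thresholds $y=l+\delta_j$ with $0\le l<L$. Under $Q_j$, the value at threshold $l$ is

$$\frac{H_{jl}}L-\frac\gamma L\Big\{v\sum_{0\le i<l}g(i-x_j)+\frac{H_{jl}}p\,g(l-x_j)\Big\}.$$

Setting $\gamma=0$ gives the value under $P$. There, the threshold $l=x_j$ leads by $(a_{j+1}-a_j)/L$. For $j\le K$, this lead is at least a constant multiple of $\log n/\sqrt n$, which dominates $\gamma$. So $l=x_j$ remains optimal under $Q_j$ for large $n$.

Counting pairs by their difference gives

$$\frac1{L^2}\sum_{0\le i<l<L}g(i-l)=\frac1{L^2}\sum_{i=0}^{L-1}i\,g(i)=\omega.$$

Averaging over $x_j$, and using $|g|\le1/2$ and $1/p\le v$, we obtain

$$\rho^-_{Q_j}(\delta_j)\le\rho^-_P(\delta_j)-r_n,\qquad r_n=\gamma v\Big(\omega-\frac1{2L}\Big).$$

By Lemma A.1(ii), some $G\in\mathcal I(Q_j)$ has $G(\delta_j)\le\rho_P^-(\delta_j)-r_n+1/n$. Let $B_n$ be the event that the excess of the band, relative to $P$, is at least $r_n-1/n$. Local validity gives $Q_j^n(B_n)\ge1-\alpha-o(1)$, uniformly in $j\le K$.

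*Indistinguishability.* Let $R_j=\prod_i\{1+\gamma S_j(Z_i)\}$. Under $P^n$, given all treatments and cluster labels, the $R_j$ depend on distinct digits. They are therefore conditionally independent, each with mean one.

For independent centered variables and $1\le r\le2$, we have $E|\sum_jV_j|^r\le2\sum_jE|V_j|^r$ (von Bahr & Esseen, 1965). Applying this conditionally with $r=1+\eta$ gives

$$E\Big|\frac1K\sum_{j\le K}R_j-1\Big|^{1+\eta}\le2K^{-\eta}\big(ER_1^{1+\eta}+1\big).$$

Since $S_1$ is bounded, a Taylor expansion gives

$$ER_1^{1+\eta}=\Big\{1+\tfrac12\eta(1+\eta)\gamma^2v\omega+O(\gamma^3)\Big\}^n=n^{\eta(1-\eta^2)/2+o(1)}.$$

Also $K^{-\eta}=n^{-\eta/2+o(1)}$, so the bound tends to zero. The total variation distance between $P^n$ and the mixture of the $Q_j^n$ therefore vanishes, and $P^n(B_n)\ge1-\alpha-o(1)$.

*The constant.* The ratio of $r_n$ to $\sqrt{v\log n/(12n)}$ is $\sqrt{12(1-\eta)/\omega}\,\{\omega-1/(2L)\}$. This exceeds $1-\zeta$ when $L$ is large and $\eta$ is small.

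**Part (c).** Under $P$, let $X$ be uniform on $[0,1]$ and let $Y$ be Bernoulli$(1/2)$ independently of $(X,A)$. The point mass $G_0$ at zero belongs to $\mathcal I(P)$. So $P^n(G_0\in\mathcal C_n)\ge1-\alpha-o(1)$.

Divide $[0,1]$ into $n^3$ equal cells. In each cell, an independent fair coin selects one half to have treated success probability $1/2-\varepsilon_n$. The other half has probability $1/2+\varepsilon_n$. At each resulting law $Q$, the fit has $\epsilon_1=\epsilon_\infty=\varepsilon_n$.

On half of the covariate space, every coupling has $\Pr(Y(1)-Y(0)=-1\mid X)\ge\varepsilon_n$. Hence $\rho_Q^-\ge\varepsilon_n/2$ on $[-1,0)$. Any set or band containing $G_0$ thus has excess at least $\varepsilon_n/2$ relative to $Q$.

The mixture of the laws $Q^n$ agrees with $P^n$ on the event that no two observations share a cell. This event has probability at least $1-1/n$. So for at least one $Q=Q_n$, we have $Q_n^n(G_0\in\mathcal C_n)\ge1-\alpha-o(1)$. □
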